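\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\PM}{\mathcal{M}_1}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{On Necessary and Sufficient Conditions\\ for the Stability of Bootstrap Estimators}
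\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the Hilbert space valued statistics whose bootstrap is qualitatively robust. On every scale on which the bootstrap error is tight, its conditional distribution is qualitatively robust if and only if the centred statistic and its estimated bias are. A robust bootstrap is therefore consistent up to a shift. The sample space may be any separable metric space, and no continuity, differentiability or moment condition is imposed. For support vector machines with a distance-based loss, the $\sqrt n$-scaled bootstrap is tight and robust at all distributions exactly when the loss has a bounded continuous second derivative.
\end{abstract}

\section{Introduction}

A bootstrap approximation is qualitatively robust, in the sense of Cuevas and Romo \cite{CR}, if its distribution changes little when the distribution of the data is slightly perturbed. Christmann, Salibi\'an-Barrera and Van Aelst \cite{CSV} proved this property for estimators $S(P_n)$ given by a continuous operator $S$ on the probability measures of a compact metric space. Strohriegl \cite{Str} extended it to certain non-i.i.d.\ data in totally bounded spaces. These results give sufficient conditions only. They also concern the unscaled bootstrap law of $S(P_n^*)$, which collapses to the point mass at $S(P)$. Standard errors and confidence sets are instead computed from the law of $a_n(S(P_n^*)-S(P_n))$ with $a_n\to\infty$.

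This paper gives conditions that are both necessary and sufficient, first on the scale of \cite{CSV} and then for arbitrary statistics on arbitrary scales. The hard direction is necessity. We show that robustness of the bootstrap at a single distribution forces the sampling distribution itself to be robust, and to be the law that the bootstrap estimates, up to a shift.

The general theorems are stated in Section \ref{sec:gen} and applied to support vector machines (SVMs) in Section \ref{sec:svm}. Section \ref{sec:proofs} contains the proofs.

\section{On Qualitative Robustness of Bootstrap Approximations}\label{sec:gen}

For a separable metric space $A$, let $\PM(A)$ be the set of Borel probability measures on $A$. It carries the bounded Lipschitz metric
\[
\dBL(\mu,\nu)=\sup\Bigl\{\Bigl|\int f\,d\mu-\int f\,d\nu\Bigr| : \|f\|_\infty+\mathrm{Lip}(f)\le1\Bigr\}
\]
and the corresponding Borel $\sigma$-algebra.

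\begin{assumption}\label{ass:gen}
The sample space $\cZ$ is a separable metric space, and $P\in\PM(\cZ)$ is fixed. Under $Q\in\PM(\cZ)$, the observations $Z=(Z_1,\dots,Z_n)$ are i.i.d.\ with law $Q$ and have empirical measure $Q_n$. Efron's resample \cite{Efron} $Z^*$ consists of $n$ independent draws from $Q_n$ and has empirical measure $Q_n^*$. We write $\E_Q,\fL_Q$ for expectations and laws under $Q$, and $\E^*,\fL^*$ for their conditional versions given $Z$.
\end{assumption}

For real quantities $r_n(Q)$ put
\[
\limsup r_n(Q):=\inf_{\delta>0,\;n_0}\ \sup\{r_n(Q): n\ge n_0,\ \dBL(Q,P)<\delta\}.
\]
We say that $r_n(Q)\to0$ \emph{near $P$} if $\limsup|r_n(Q)|=0$. Equivalently, $r_n(Q)\to0$ along every \emph{admissible sequence}, that is, every sequence of pairs $(n,Q)$ with $n\to\infty$ and $Q\to P$ weakly.

\begin{definition}
Let $Y_n$ be Borel functions of $(Z,Q)$ with values in a complete separable metric space. The sequence $(Y_n)$ is \emph{qualitatively robust at $P$} if $\dBL(\fL_Q(Y_n),\fL_P(Y_n))\to0$ near $P$. It is \emph{tightly robust at $P$} if, in addition, the sequence $(\fL_P(Y_n))$ is tight.
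\end{definition}

For an operator $S$ write $\fL_n(S;Q):=\fL_Q(S(Q_n))$. The choice $Y_n=\fL_n(S;Q_n)$ gives the definition of a robust bootstrap used in \cite{CR,CSV}. Our first theorem removes compactness and uniformity from \cite[Thm.~3, Cor.~4]{CSV} and adds a converse.

\begin{theorem}\label{thm:basic}
Let Assumption \ref{ass:gen} hold.
\begin{enumerate}
\item[(i)] Let $(Y_n)$ be qualitatively robust at $P$, and put $J_n(Q):=\fL_Q(Y_n)$. Then the bootstrap approximations $J_n(Q_n)$ are qualitatively robust at $P$, and $\E_Q\,\dBL(J_n(Q_n),J_n(P))\to0$ near $P$.
\item[(ii)] Let $S$ be a Borel map from $\PM(\cZ)$ into a complete separable metric space. If $S$ is continuous at $P$, then $(\fL_n(S;Q_n))$ is qualitatively robust at $P$. The converse holds if $S(Q_n)\to S(Q)$ in probability for each fixed $Q$ in a neighbourhood of $P$.
\end{enumerate}
\end{theorem}

From now on, $\cW$ is a separable real Hilbert space and $T_n:\cZ^n\to\cW$ are arbitrary Borel maps. Any scaling is absorbed into $T_n$, as in $T_n=a_nS(Q_n)$. With $T_n^*:=T_n(Z^*)$, the bootstrap distribution of the error is the random measure
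\[
K_n:=\fL^*(T_n^*-T_n).
\]
Tightness of $(\fL_P(K_n))$ is equivalent to tightness of $T_n^*-T_n$ under $P$.

Since means need not exist, we use a smoothed spatial median. Let $\rho(x):=(1+\|x\|^2)^{1/2}$. For $\mu\in\PM(\cW)$ let $\ell(\mu)$ be the unique solution $c$ of $\int\nabla\rho(x-c)\,d\mu(x)=0$, see Lemma \ref{lem:loc}. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:gen} the following statements are equivalent.
\begin{enumerate}
\item[(a)] The bootstrap approximations $(K_n)$ are tightly robust at $P$.
\item[(b)] There are Borel maps $c_n:\PM(\cZ)\to\cW$ such that both
\[
U_n:=T_n-c_n(Q)\qquad\text{and}\qquad V_n:=T_n-c_n(Q_n)
\]
are tightly robust at $P$.
\end{enumerate}
If they hold, one can take $c_n(Q):=\ell(\fL_Q(T_n))$, so that $-V_n=\ell(K_n)$ is the bootstrap estimate of the bias. For this choice,
\begin{equation}\label{eq:cons}
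\E_Q\,\dBL\bigl(K_n*\delta_{V_n},\ \fL_P(U_n)\bigr)\to0\quad\text{near }P,
\end{equation}
and there is a tight sequence of centred Gaussian measures $\gamma_n$ on $\cW$ such that
\begin{equation}\label{eq:struct}
\dBL\bigl(\fL_Q(U_n-V_n,\,V_n),\ \gamma_n\otimes\fL_P(V_n)\bigr)\to0\quad\text{near }P.
\end{equation}
\end{theorem}

Statement (a) compares the bootstrap only with itself under other distributions. By \eqref{eq:cons} it nevertheless implies that the recentred bootstrap estimates the true centred law. By \eqref{eq:struct} that law is asymptotically a Gaussian measure convolved with the law of $V_n$.

For the continuous operators of \cite{CSV}, the second factor disappears on the scale $\sqrt n$, and no other scale is compatible with a robust, nonrandom and nondegenerate limit.

\begin{corollary}\label{cor:op}
Let Assumption \ref{ass:gen} hold. Let $S:\PM(\cZ)\to\cW$ be Borel and continuous in a neighbourhood of $P$, and let $T_n=a_nS(Q_n)$ with $a_n>0$.
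\begin{enumerate}
\item[(i)] Let $a_n=\sqrt n$. Then $(K_n)$ is tightly robust at $P$ if and only if $\E_Q\,\dBL(K_n,\gamma)\to0$ near $P$ for some centred Gaussian measure $\gamma$. In that case also $\fL_Q(T_n-c_n(Q))\to\gamma$ near $P$.
\item[(ii)] Suppose that $(K_n)$ is qualitatively robust at $P$ and converges in probability under $P$ to a nonrandom measure which is not a point mass. Then $a_n/\sqrt n$ has a limit in $(0,\infty)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem \ref{thm:basic} is elementary. Part (i) is the triangular array argument of \cite{BF,Beran84}, and part (ii) is a bootstrap version of Hampel's theorem and its converse \cite{Hampel,Mizera}. The direct implications need only that the resampling law tends to $P$ in probability. This is also true for independent observations whose average law tends to $P$. Hence the total boundedness in \cite[Thm.~2.2]{Str}, which is discussed there as an obstacle, can be dropped.

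The earlier converse theorems for the bootstrap that we know assume a structure. They treat linear statistics and empirical processes \cite{GZ,Mammen}, locally asymptotically normal parametric models \cite{Beran97}, directionally differentiable maps \cite{FS}, or statistics with smooth approximations \cite{AS}. In Theorem \ref{thm:main} the structure is a conclusion, and consistency is not assumed.
\end{remark}

\begin{remark}
Let $\cZ=[0,1]$ and let $P$ be uniform, with variance $\sigma^2$.

The shift in \eqref{eq:cons} and the second factor in \eqref{eq:struct} cannot be omitted. For $T_n=n^{-1/2}\sum_iZ_i+Z_1$, the measure $K_n$ is close to $\mathcal N(0,\sigma^2)*P*\delta_{-Z_1}$ near $P$. It is tightly robust, with a random non-Gaussian limit.

Centring at $T_n$ is essential for the converse. Let $T_n$ indicate that all observations are distinct. Then $\fL^*(T_n^*)\to\delta_0$ for all data, so this uncentred bootstrap is robust, although $(T_n)$ is not.

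Finally, our results do not identify the centre $c_n(P)$. In Corollary \ref{cor:op}(i), consistency for the root $\sqrt n(S(P_n)-S(P))$ is equivalent to $c_n(P)-\sqrt nS(P)\to0$. We do not know whether this is automatic.
\end{remark}

\section{On Qualitative Robustness of the Bootstrap for SVMs}\label{sec:svm}

We now take $\cW$ to be a reproducing kernel Hilbert space. The setting is that of \cite{CSV} without compactness.

\begin{assumption}\label{ass:svm}
Let $\cZ=\cX\times\cY$ with $\cX$ Polish and $\cY\subset\R$ closed. The loss $L:\cZ\times\R\to[0,\infty)$ is continuous. In its last argument it is convex and Lipschitz, with a constant not depending on $z=(x,y)$. The kernel $k\ne0$ on $\cX$ is bounded and continuous, with reproducing kernel Hilbert space $H$, and $\lambda>0$ is fixed.
\end{assumption}

\begin{definition}
With $L^\star(z,t):=L(z,t)-L(z,0)$, the SVM operator and its risk functional are
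\[
S(Q):=\arg\min_{f\in H}\int L^\star(z,f(x))\,dQ(z)+\lambda\|f\|_H^2,\qquad
R(Q):=\int L^\star(z,S(Q)(x))\,dQ(z).
\]
\end{definition}

The space $H$ is separable, and $S$ is well defined and continuous from $(\PM(\cZ),\dBL)$ to $H$, see \cite[Thm.~3.3]{HC}.

\begin{theorem}\label{thm:svm}
Let Assumption \ref{ass:svm} hold, and let $K_n=\fL^*(\sqrt n(S(Q_n^*)-S(Q_n)))$.
\begin{enumerate}
\item[(i)] The sequences $(\fL_n(S;Q_n))$ and $(\fL_n(R;Q_n))$ are qualitatively robust at every $P$.
\item[(ii)] Suppose that the derivatives $L',L''$ in $t$ exist and are continuous on $\cZ\times\R$, and that $L''$ is bounded. Then $(K_n)$ is tightly robust at every $P$. Near $P$, it has the same Gaussian limit as $\fL_Q(\sqrt n(S(Q_n)-S(Q)))$.
\item[(iii)] Let $\cY=\R$ and $L(x,y,t)=\phi(y-t)$ with $\phi$ nonconstant. Then $(K_n)$ is tightly robust at every $P$ if and only if $\phi$ has a bounded continuous second derivative.
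\end{enumerate}
\end{theorem}

Thus the conclusion of \cite[Thm.~8]{CSV} for $S$ survives $\sqrt n$-scaling for the logistic loss, but not for the pinball, $\epsilon$-insensitive or Huber loss. At a fixed $P$ and for smooth losses and kernels, asymptotic normality and bootstrap consistency were proved in \cite{Hable,CH}.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:gen}}

Unless $Q$ is declared fixed, limits and the symbols $o(1)$, $O(1)$ are understood near $P$. We often omit the index $n$. The symbol $o_p(1)$ refers to convergence in probability, and $\dTV$ is the largest difference between the probabilities of an event. Let $M_i$ be the number of times that the index $i$ is drawn for $Z^*$, and put $\sB f(Q):=\E_Qf(Q_n)$.

By Prokhorov's theorem, a tightly robust sequence has tight laws along every admissible sequence. Tight robustness is preserved under continuous maps and under pairing with a relatively compact deterministic sequence. It is also preserved under approximation: $(Y_n)$ is tightly robust if for every $\ve>0$ some tightly robust $(Y_n')$ satisfies $\limsup\E_Q\min\{1,d(Y_n,Y_n')\}\le\ve$.

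We need four lemmas.

\begin{lemma}\label{lem:near}
For every $\delta>0$ we have $Q^n(\dBL(Q_n,P)\ge\delta)\le e^{-n\delta^2/8}$ for all large $n$ and all $Q$ close enough to $P$. Consequently, if $r_n\ge0$ are Borel functions on $\PM(\cZ)$ bounded by a polynomial in $n$, then $\limsup\sB r_n\le\limsup r_n$.
\end{lemma}

\begin{proof}
For bounded continuous $f$, Chebyshev's inequality gives $\int f\,dQ_n=\int f\,dP+o_p(1)$. Countably many such $f$ determine weak convergence on a separable metric space. Hence $\E_Q\dBL(Q_n,P)\to0$. One observation changes $\dBL(Q_n,P)$ by at most $2/n$, so the bounded differences inequality \cite{McD} gives the first claim. For the second, split according to whether $\dBL(Q_n,P)<\delta$.
\end{proof}

\begin{lemma}\label{lem:loc}
The map $\ell:\PM(\cW)\to\cW$ is well defined and continuous, and $\ell(\mu*\delta_a)=\ell(\mu)+a$. If $\mu(\|x-a\|\le r)\ge3/4$ and $\|c-a\|\le2r$, then
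\[
\|c-\ell(\mu)\|\le C_r\Bigl\|\int\nabla\rho(x-c)\,d\mu(x)\Bigr\|,
\]
where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
We have $\|\nabla\rho\|\le1$ and $\rho^{-3}I\le\nabla^2\rho\le I$. Take $a=0$. The function $F(c)=\int(\rho(x-c)-\rho(x))\,d\mu(x)$ is continuous and strictly convex, with $F(0)=0$ and $F(c)\ge\|c\|/2-2r-1$. It therefore has a unique critical point $\ell(\mu)$, of norm at most $4r+2$. On the ball of this radius $F$ is strongly convex, with a modulus depending only on $r$. This gives the inequality. Equivariance follows from uniqueness. If $\mu_j\to\mu$, apply the inequality to $\mu_j$ with $a=c=\ell(\mu)$ and $r$ large. It gives $\|\ell(\mu_j)-\ell(\mu)\|\le2C_r\dBL(\mu_j,\mu)$.
\end{proof}

The next lemma is a moment version of the Efron--Stein inequality \cite{ES}.

\begin{lemma}\label{lem:mom}
Let $F,F_1,\dots,F_n$ be bounded $\cW$-valued functions of $Z$, where $F_i$ does not depend on $Z_i$. For $q\ge2$,
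\[
\E\|F-\E F\|^q\le C_q\,\E\Bigl(\sum_i\|F-F_i\|^2\Bigr)^{q/2}.
\]
\end{lemma}

\begin{proof}
Let $\E_i$ denote conditional expectation given $Z_1,\dots,Z_i$, and put $A_i=\|F-F_i\|^2$. Since $\E_iF_i=\E_{i-1}F_i$, the martingale differences $D_i=\E_iF-\E_{i-1}F$ satisfy $\|D_i\|^2\le2\E_iA_i+2\E_{i-1}A_i$. Burkholder's inequality in Hilbert space \cite{Burk} states that $\E\|\sum D_i\|^q\le C_q\E(\sum\|D_i\|^2)^{q/2}$. Now use the dual Doob inequality \cite{BDG}: for any filtration $(\mathcal F_i)$, any $A_i\ge0$ and $p\ge1$, one has $\|\sum\E[A_i|\mathcal F_i]\|_{L^p}\le C_p\|\sum A_i\|_{L^p}$.
\end{proof}

A square integrable function of $Z$ has an orthogonal Hoeffding decomposition $F=\sum_{I\subset\{1,\dots,n\}}F_I$, and $F_I=0$ if $F$ does not depend on $Z_j$ for some $j\in I$. Part (i) below is a nonadaptive form of the revealment bound of \cite{SS}; see also \cite{BS} for the Hoeffding decomposition in bagging.

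\begin{lemma}\label{lem:hoef}
Let $n\ge2$, let $\omega$ be independent of $Z$, and let $F(Z,\omega)$ be $\cW$-valued and square integrable.
\begin{enumerate}
\item[(i)] Suppose that $F$ depends only on those $Z_i$ with $i$ in a set $A(\omega)$, and that $\Pr(i,j\in A)\le p$ for $i\ne j$. Then the components of $\E[F|Z]$ with $|I|\ge2$ have total squared $L^2$-norm at most $p\,\E\|F\|^2$.
\item[(ii)] Suppose that $\omega$ is the vector of indices drawn for $Z^*$, and that $F$ does not depend on $Z_j$ when $M_j=0$. Let $d_i(Z)$ be square integrable with $\E d_i=0$ and $\sum_id_i=0$. Then
\[
\E\sum_i\|d_i\|^2\le e\;\E\Bigl\|F-\sum_iM_id_i\Bigr\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Decompose $F$ for each fixed $\omega$.

(i) The $I$-component of $\E[F|Z]$ is $\E[F_I1_{I\subset A}|Z]$. By Cauchy--Schwarz its squared norm is at most $\Pr(I\subset A)\,\E\|F_I\|^2$. Sum over $|I|\ge2$.

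(ii) Let $y_1,\dots,y_n\in\cW$ have sum zero. Given $M_j=0$, the vector $\sum M_iy_i$ is a sum of $n$ independent uniform draws from $(y_i)_{i\ne j}$, each with mean $-y_j/(n-1)$. Its conditional second moment is therefore $\frac n{n-1}\sum_i\|y_i\|^2$, and
\[
\E\Bigl[1_{M_j=0}\Bigl\|\sum M_iy_i\Bigr\|^2\Bigr]=\Bigl(1-\frac1n\Bigr)^{n-1}\sum_i\|y_i\|^2\ge e^{-1}\sum_i\|y_i\|^2 .
\]
For $I\neq\emptyset$ choose $j\in I$. Then $F_I=0$ on $\{M_j=0\}$. Taking $y_i=(d_i)_I$ gives $\E\|F_I-\sum M_i(d_i)_I\|^2\ge e^{-1}\E\sum\|(d_i)_I\|^2$. Sum over $I$ and use $(d_i)_\emptyset=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basic}]
(i) Apply Lemma \ref{lem:near} to $r_n(Q)=\dBL(J_n(Q),J_n(P))$. This gives the second claim. It shows that the laws of $J_n(Q_n)$ under $Q$ and under $P$ both merge with the point mass at $J_n(P)$, which gives the first.

(ii) If $S$ is continuous at $P$, then $\fL_n(S;Q)\to\delta_{S(P)}$ by Lemma \ref{lem:near}, and (i) applies.

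For the converse, fix a finitely supported $Q$ in the neighbourhood. For $Q'\ll Q$ and any event $A$, Cauchy--Schwarz gives $Q'^n(A)^2\le Q^n(A)\exp(n\chi^2(Q',Q))$. Since $n\chi^2(Q_n,Q)$ is bounded in probability, consistency at $Q$ implies $\fL_n(S;Q_n)\to\delta_{S(Q)}$ in probability. Robustness thus yields, for every $\ve>0$, an open ball around $P$ such that $d(S(Q),S(Q'))\le\ve$ for all finitely supported $Q,Q'$ in it. For arbitrary $Q,Q'$ in the ball, apply this to $Q_n,Q'_n$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\mu(Q):=\fL_Q(U)$. For any choice of $c$,
\begin{equation}\label{eq:id}
K*\delta_V=\mu(Q_n).
\end{equation}
If (b) holds, Theorem \ref{thm:basic}(i) and \eqref{eq:id} give \eqref{eq:cons}. Hence $\dBL(K,\mu(P)*\delta_{-V})=o_p(1)$. The measures $\mu_n(P)$ are relatively compact and $V$ is tightly robust, so (a) follows.

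Now assume (a), and put $c(Q):=\ell(\fL_Q(T))$. Then $V=-\ell(K)$ is tightly robust. It remains to prove that $U$ is tightly robust and that \eqref{eq:struct} holds. In Steps 1--4 we smooth $T$ to a functional $h$ which has moments and no bootstrap bias. In Steps 5 and 6 we linearize $h$, and in Steps 7--9 we identify the limits.

\step{Step 1: $U$ is tight along every admissible sequence.}
By (a), $T^*-T$ is tight along the sequence. Let $Z'$ be an independent copy of $Z$, and let $Z^D$ be $Z$ with the coordinates in $D$ taken from $Z'$. Let $m\le\lceil n/3\rceil$. The fraction of undrawn indices tends in probability to $1/e>1/3$. Choose $D$ uniformly among the $m$-sets of undrawn indices if there are any, and uniformly among all $m$-sets otherwise. Then $D$ is a uniform $m$-set. With probability tending to one, $Z$ and $Z^D$ have the same resample, and on this event $T(Z)-T(Z^D)$ is the difference of two variables distributed as $T^*-T$. So $T(Z)-T(Z^D)$ is tight.

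Replacing in turn the three blocks of a random balanced partition shows that $T(Z)-T(Z')$ is tight. In a complete separable metric group, the factors of a tight sequence of convolutions are tight after suitable shifts \cite[Ch.~III, Thm.~2.2]{Par}. By Lemma \ref{lem:loc} the shifts can be taken to be $c(Q)$. This proves the claim.

It follows that there are $r>0$ and an open ball $\cU$ around $P$ such that
\begin{equation}\label{eq:r}
Q^n(\|T-c(Q)\|\le r)\ge0.9\qquad\text{for all $Q\in\cU$ and all large $n$.}
\end{equation}
Only such $n$ are considered below. For $Q,Q'\in\cU$,
\begin{equation}\label{eq:tv}
\dTV(Q^n,Q'^n)\le3/4\quad\Longrightarrow\quad\|c(Q)-c(Q')\|\le2r,
\end{equation}
because the two events in \eqref{eq:r} must then intersect. Dividing the segment from $P$ to $Q$ into $2n$ equal parts gives $\|c(Q)-c(P)\|\le4rn$ on $\cU$. Define
\[
g:=c\ \text{ on }\cU,\qquad g:=c(P)\ \text{ elsewhere},\qquad h:=\sB g,\qquad\beta:=h-g .
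\]
All differences of values of $g$ and $h$ are bounded by $8rn$, so Lemma \ref{lem:near} applies to their powers.

\step{Step 2: moment bounds.}
We adapt the leave-one-out argument for bagging of Soloff, Barber and Willett \cite{SBW}. Let $Q_n^{-i}$ be the empirical measure without $Z_i$. Suppose that $Q_n$ lies in the ball around $P$ with half the radius of $\cU$. For large $n$, all $Q_n^{-i}$ then lie in $\cU$. The measure $(Q_n^{-i})^n$ is the conditional law of $Z^*$ given $M_i=0$, an event of probability $p=(1-1/n)^n\ge1/4$. By \eqref{eq:tv},
\begin{equation}\label{eq:loo}
\|c(Q_n)-c(Q_n^{-i})\|\le2r .
\end{equation}
Put $Y:=\nabla\rho(T^*-c(Q_n))$ and $\xi_i:=1_{M_i=0}-p$. Then $\|Y\|\le1$ and $\E^*Y=0$. Lemma \ref{lem:loc}, together with \eqref{eq:r} and \eqref{eq:loo}, gives
\[
\|c(Q_n)-c(Q_n^{-i})\|\le C_r\|\E^*[Y\mid M_i=0]\|\le4C_r\|\E^*[Y\xi_i]\| .
\]
The covariance matrix of $(\xi_i)$ has diagonal entries at most $1/4$ and equal nonpositive entries elsewhere. Being positive semidefinite, it has operator norm at most $1/2$. Bessel's inequality, applied to each coordinate of $Y$, gives $\sum_i\|\E^*[Y\xi_i]\|^2\le1/2$.

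Hence $\sum_i\|g(Q_n)-g(Q_n^{-i})\|^2$ is at most $8C_r^2$ outside an exponentially unlikely event, on which it is polynomially bounded. By Lemma \ref{lem:mom}, all moments of $g(Q_n)-h(Q)$ are $O(1)$. Moreover $g(Q_n)-g(Q)=U-V$ when $Q,Q_n\in\cU$, and $U-V$ is bounded in probability. So the deterministic difference $\beta(Q)$ of these two variables is bounded. With Lemma \ref{lem:near} we obtain, for every $q$,
\begin{equation}\label{eq:mom}
\|\beta(Q)\|+\E_Q\|g(Q_n)-g(Q)\|^q+\E_Q\|h(Q_n)-h(Q)\|^q=O(1).
\end{equation}

\step{Step 3: $\beta(Q_n)$ is asymptotically a function of $K$.}
Let $\tau_s$ be the metric projection of $\cW$ onto the ball of radius $s$ around $0$. When $Q,Q_n\in\cU$, the variables $g(Q_n)-g(Q)$ and $\tau_sU-\tau_sV$ differ by at most
\[
2\|g(Q_n)-g(Q)\|\,1_{\max(\|U\|,\|V\|)>s}.
\]
Since $\beta(Q)=\E_Q[g(Q_n)-g(Q)]$, tightness and \eqref{eq:mom} give
\[
\limsup\|\beta(Q)-\E_Q\tau_sU+\E_Q\tau_sV\|\le\ve_s,\qquad\text{where }\ve_s\to0\text{ as }s\to\infty .
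\]
By robustness of $V$, we may replace $\E_Q\tau_sV$ by $e_s:=\E_P\tau_sV$, which is a relatively compact sequence in $n$. The map $m_s(\kappa):=\int\tau_s(x-\ell(\kappa))\,d\kappa(x)$ is bounded, continuous and shift invariant on $\PM(\cW)$. We have $\E_Q\tau_sU=m_s(\mu(Q))$ and $m_s(\mu(Q_n))=m_s(K)$. With Lemma \ref{lem:near},
\[
\limsup\|\beta(Q)-m_s(\mu(Q))+e_s\|\le\ve_s,\qquad
\limsup\E_Q\|\beta(Q_n)-m_s(K)+e_s\|\le\ve_s .
\]
Letting $s\to\infty$ has three consequences. First, $\beta(Q)$ is relatively compact along admissible sequences, by Step 1. Second, the statistic
\[
N:=T-h(Q_n)=-\ell(K)-\beta(Q_n)+o_p(1)
\]
is tightly robust. Third, $\E_Qm_s(K)-\E_Pm_s(K)\to0$ by (a), and $\sB\beta=\sB h-h$. Therefore
\[
\sB h(Q)-h(Q)-b_n\to0,\qquad\text{where } b_n:=\sB\beta(P).
\]

\step{Step 4: $b_n\to0$.}
We use the chain of iterated resamples, familiar from bias correction \cite{HM}. Put $Q^{[0]}:=Q$, and let $Q^{[j+1]}$ be the empirical measure of $n$ draws from $Q^{[j]}$.

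Fix a finitely supported $Q\in\cU$. Let $\Sigma\subset\cU$ be a compact convex neighbourhood of $Q$ in the open simplex of measures with the same support, and let $|\cdot|$ be the Euclidean norm. By Pinsker's inequality, $\dTV(Q'^n,Q''^n)$ is at most a constant times $\sqrt n|Q'-Q''|$ on $\Sigma$. Subdividing segments and using \eqref{eq:tv}, we get
\begin{equation}\label{eq:lip}
\|c(Q')-c(Q'')\|\le C_\Sigma\bigl(1+\sqrt n\,|Q'-Q''|\bigr),\qquad Q',Q''\in\Sigma .
\end{equation}

Given $\ve>0$, choose $Q$ and $\Sigma$ so that $\|\sB h-h-b_n\|\le\ve$ and $\|\beta\|\le C$ on $\Sigma$ for large $n$. Fix $m$. The chain leaves $\Sigma$ within $m$ steps with exponentially small probability, and $\E|Q^{[m]}-Q|^2\le m/n$. Telescoping gives, as $n\to\infty$,
\[
m\|b_n\|\le m\ve+\|\E h(Q^{[m]})-h(Q)\|+o(1)\le m\ve+2C+C_\Sigma(1+\sqrt m)+o(1).
\]
Divide by $m$, and let $n\to\infty$, then $m\to\infty$, then $\ve\to0$. Thus $b_n\to0$. By Lemma \ref{lem:near},
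\begin{equation}\label{eq:harm}
\sB^mh(Q)-h(Q)\to0\quad\text{near $P$, for every fixed }m .
\end{equation}

\step{Step 5: $h(Q_n)$ is asymptotically linear.}
Fix $m$, take $Q^{[1]}=Q_n$, and put $F:=h(Q^{[m+1]})-h(Q)$. By \eqref{eq:mom}, \eqref{eq:harm} and Lemma \ref{lem:near}, the increments of $h$ along the chain have bounded second moments, and their conditional means tend to zero in $L^2$. Hence, with $C$ independent of $m$,
\[
\limsup\E_Q\|F\|^2\le C(m+1),\qquad \E[F|Z]=h(Q_n)-h(Q)+o_{L^2}(1).
\]

The variable $F$ depends only on those $Z_i$ whose index has a descendant after $m$ resamplings. As $n\to\infty$, the numbers of descendants of two distinct indices converge in law to two independent Galton--Watson processes with Poisson(1) offspring. Their survival probabilities satisfy $s_0=1$ and $s_{j+1}=1-e^{-s_j}\le2s_j/(2+s_j)$, so that $s_m\le2/(m+2)$. By Lemma \ref{lem:hoef}(i), the total squared norm of the components of $h(Q_n)$ of order at least two has $\limsup$ at most $4C(m+1)/(m+2)^2$. As $m$ is arbitrary, it tends to zero. Define
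\[
\psi_Q(z):=\E_Q\,h\Bigl(\frac1n\delta_z+\frac1n\sum_{i\ge2}\delta_{Z_i}\Bigr)-\sB h(Q),\qquad G:=\sum_{i=1}^n\psi_Q(Z_i).
\]
Then $\int\psi_Q\,dQ=0$, and we have shown that
\begin{equation}\label{eq:lin}
h(Q_n)=h(Q)+G+o_{L^2}(1).
\end{equation}
Furthermore,
\begin{equation}\label{eq:psi}
n\int\|\psi_Q\|^2\,dQ=O(1),\qquad\sup_z\|\psi_Q(z)\|=O(1).
\end{equation}
The first bound follows from \eqref{eq:mom}. For the second, note that if $Q_n^{-1}$ is close enough to $P$, then changing $Z_1$ changes $h(Q_n)$ by $O(1)$, by \eqref{eq:loo} and the bound on $\beta$. The remaining event is exponentially unlikely. By \eqref{eq:psi}, $\E_Q\exp\ip uG=O(1)$ for every $u\in\cW$.

\step{Step 6: $\psi_{Q_n}$ is close to $\psi_Q$ on the sample.}
Apply Lemma \ref{lem:near} to the mean squared remainder in \eqref{eq:lin}. This gives
\[
h(Q_n^*)=h(Q_n)+\sum_iM_i\psi_{Q_n}(Z_i)+o_{L^2}(1).
\]
The variables $d_i:=\psi_{Q_n}(Z_i)-\psi_Q(Z_i)+G/n$ are exchangeable and have sum zero, so $\E d_i=0$. Using \eqref{eq:lin} once more,
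\[
h(Q_n^*)-h(Q)-\sum_iM_i\psi_Q(Z_i)=\sum_iM_id_i+o_{L^2}(1).
\]
The left side does not depend on $Z_j$ when $M_j=0$. Lemma \ref{lem:hoef}(ii) gives $\E\sum\|d_i\|^2\to0$. Since $\E\|G\|^2/n\to0$,
\begin{equation}\label{eq:stab}
\E_Q\sum_i\|\psi_{Q_n}(Z_i)-\psi_Q(Z_i)\|^2\to0 .
\end{equation}

\step{Step 7: $G$ and $N$ are asymptotically independent.}
Every infinite set of sample sizes contains an infinite subset along which $\fL_P(K)$ and $\fL_P(N)$ converge, say to $\Pi$ and $\nu$. Until the last paragraph of the proof, $n$ is restricted to such a subset. By robustness, $K$ and $N$ have these limit laws along every admissible sequence. By \eqref{eq:lin},
\begin{equation}\label{eq:dec}
U=G+N+\beta(Q)+o_p(1),
\end{equation}
so $G$ is tight along admissible sequences. Let $(G_\infty,N_\infty)$ be a weak limit of $(G,N)$ along one of them.

We use the tilting argument behind the theorems of Basu and H\'ajek. For $u\in\cW$ let $Q_u$ have $Q$-density proportional to $\exp\ip u{\psi_Q}$. By \eqref{eq:psi}, $\dTV(Q_u,Q)\to0$, so $(n,Q_u)$ is admissible too. For bounded continuous $f\ge0$,
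\[
\E_Q\bigl[f(N)e^{\ip uG}\bigr]=\E_Qe^{\ip uG}\cdot\E_{Q_u}f(N).
\]
Uniform integrability gives $\E[f(N_\infty)e^{\ip u{G_\infty}}]=\E e^{\ip u{G_\infty}}\int f\,d\nu$ for all $u$. By uniqueness of Laplace transforms, $G_\infty$ and $N_\infty$ are independent.

\step{Step 8: $G$ has the same Gaussian limit along all admissible sequences.}
Fix $u\in\cW$ and $\sigma\ge0$, and let hats denote characteristic functions. Put
\[
v_j(Q):=n\int\ip u{\psi_Q}^j\,dQ,\qquad
\Delta(\kappa):=\int_0^1\Bigl|\,|\hat\kappa(tu)|-e^{-\sigma^2t^2/2}|\hat\nu(tu)|\,\Bigr|\,dt .
\]
The function $\Delta$ is bounded, continuous and shift invariant on $\PM(\cW)$. We claim that along any admissible sequence
\begin{equation}\label{eq:equiv}
(v_2(Q),v_4(Q))\to(\sigma^2,0)\quad\Longleftrightarrow\quad\Delta(\mu(Q))\to0 .
\end{equation}
By Step 7 and \eqref{eq:dec}, the modulus of the characteristic function of $\mu(Q)$ at $tu$ equals $|\E_Qe^{it\ip uG}|\,|\hat\nu(tu)|+o(1)$. So ``$\Rightarrow$'' follows from Lyapunov's theorem. Conversely, suppose that $\Delta(\mu(Q))\to0$. Since $\hat\nu(tu)\ne0$ for small $t$, every weak limit $\zeta$ of $\ip uG$ has $|\E e^{it\zeta}|=e^{-\sigma^2t^2/2}$ for small $t$. Its second and fourth cumulants are therefore $\sigma^2$ and $0$. Those of $\ip uG$ are $v_2$ and $v_4-3v_2^2/n$, and they converge by uniform integrability. This proves \eqref{eq:equiv}.

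Passing to almost surely convergent subsequences, we see that \eqref{eq:equiv} also holds for the random measures $Q_n$, with convergence in probability on both sides. We evaluate the two sides. On the right, $\Delta(\mu(Q_n))=\Delta(K)$ by \eqref{eq:id}. This tends to zero in probability if and only if $\int\Delta\,d\Pi=0$. On the left, put $y_i:=\ip u{\psi_Q(Z_i)}$. By \eqref{eq:stab},
\[
v_j(Q_n)=\sum_iy_i^j+o_p(1),\qquad j=2,4 .
\]
By \eqref{eq:psi}, the sum has mean $v_j(Q)$ and variance at most $Cv_4(Q)=O(1)$. Hence $(v_2(Q_n),v_4(Q_n))$ tends to $(\sigma^2,0)$ in probability if and only if $(v_2(Q),v_4(Q))$ does. Altogether, along any admissible sequence,
\begin{equation}\label{eq:equiv2}
(v_2(Q),v_4(Q))\to(\sigma^2,0)\quad\Longleftrightarrow\quad\int\Delta\,d\Pi=0 .
\end{equation}

The right side does not depend on the sequence, so it suffices to find one good sequence. Take finitely supported $Q\to P$, and let $n$ grow so fast that $n\min_zQ\{z\}\to\infty$, the minimum being over the support. By \eqref{eq:psi}, $\psi_Q\to0$ uniformly on the support, and so $v_4(Q)\to0$. Along a subsequence, $v_2(Q)$ has a finite limit $\sigma^2(u)$. By \eqref{eq:equiv2},
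\begin{equation}\label{eq:var}
v_2(Q)\to\sigma^2(u)\quad\text{and}\quad v_4(Q)\to0\quad\text{near }P .
\end{equation}
Thus $\fL_Q(\ip uG)\to\mathcal N(0,\sigma^2(u))$ for every $u$. With tightness and Step 7, there is a centred Gaussian measure $\gamma$ such that $\fL_Q(G,N)\to\gamma\otimes\nu$ near $P$.

\step{Step 9: conclusion.}
By \eqref{eq:lin}, $\fL_Q(T-h(Q))\to\gamma*\nu$. Lemma \ref{lem:loc} gives $c(Q)-h(Q)\to a:=\ell(\gamma*\nu)$, and hence $c(Q_n)-h(Q_n)=a+o_p(1)$. Therefore
\[
U-V=c(Q_n)-c(Q)=G+o_p(1),\qquad V=N-a+o_p(1).
\]
So $\fL_Q(U-V,V)\to\gamma\otimes(\nu*\delta_{-a})$ near $P$.

Every infinite set of sample sizes contains a subset along which this holds. Hence $U$ is tightly robust, which proves (b). For \eqref{eq:struct}, choose a centred Gaussian measure $\gamma_n$ whose distance from $\fL_P(U_n-V_n)$ is within $1/n$ of the infimum. Along each of the above subsets, $\gamma_n$ converges to the corresponding $\gamma$.
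\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:op}]
The ``if'' part of (i) is clear. In the remaining parts $(K_n)$ is tightly robust, and we use the notation of the preceding proof. Let $Q$ be finitely supported and close to $P$, and let $\Sigma$ be as in Step 4. On $\Sigma$ we have $S(Q_n')\to S(Q')$ in probability uniformly in $Q'$, by continuity and compactness. So \eqref{eq:r} gives
\begin{equation}\label{eq:cS}
\sup_{Q'\in\Sigma}\|c_n(Q')-a_nS(Q')\|\le r+o(a_n).
\end{equation}

(i) By \eqref{eq:lip} and \eqref{eq:cS}, $S$ is Lipschitz on $\Sigma$. A Lipschitz map from an open subset of a Euclidean space into a Hilbert space is Fr\'echet differentiable almost everywhere \cite[Ch.~6]{BL}. Let $Q'$ be an interior point of differentiability. By the multinomial central limit theorem and the delta method, $K_n$ converges in probability under $Q'$ to a centred Gaussian measure $\gamma'$.

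Such $Q'$ exist arbitrarily close to $P$. By robustness, for every $\ve>0$ there is thus a centred Gaussian $\gamma'$ with $\dBL(\fL_P(K_n),\delta_{\gamma'})\le\ve$ for all large $n$. As $\ve\to0$, these $\gamma'$ form a Cauchy family. Its limit $\gamma$ is centred Gaussian, and $\fL_P(K_n)\to\delta_\gamma$. By robustness, $K_n\to\gamma$ in probability near $P$. By symmetry, $V_n=-\ell(K_n)\to-\ell(\gamma)=0$. Now \eqref{eq:cons} and the robustness of $U_n$ give the last claim.

(ii) Here $V_n$ converges in probability to a constant. By \eqref{eq:cons} and \eqref{eq:struct}, $\gamma_n$ converges to a shift of the limit of $K_n$. So \eqref{eq:var} holds along all sample sizes, and $\sigma:=\sigma(u)>0$ for some $u$.

Let $0<\ve<1$. Give the open simplex containing $Q$ the Fisher metric, in which a tangent vector $\xi$ at $Q'$ has squared length $\sum_z\xi_z^2/Q'\{z\}$. Let $\Sigma$ be a closed geodesic ball with centre $Q$ and small radius $\varrho$. If $Q$ is close enough to $P$, then $|\sqrt{v_2}/\sigma-1|\le\ve$ and $\|\sB h-c\|\le C$ on $\Sigma$ for all large $n$.

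The function $F:=\ip u{\sB h}$ is a polynomial on the simplex. Its derivative at $Q'$ in the direction $\xi$ is $n\sum_z\xi_z\ip u{\psi_{Q'}(z)}$, so its gradient has length $\sqrt{nv_2(Q')}$. Integrating along geodesics from $Q$ gives the upper bound, and integrating along the unit speed gradient curve from $Q$ gives the lower bound, in
\[
(1-\ve)\sigma\varrho\sqrt n\le\max_\Sigma F-F(Q)\le(1+\ve)\sigma\varrho\sqrt n .
\]
By \eqref{eq:cS} the middle term is $a_n(\theta+o(1))+O(1)$, where $\theta:=\max_\Sigma\ip uS-\ip u{S(Q)}$.

If $\ip uS$ were constant on $\Sigma$, the image of $K_n$ under $\ip u\cdot$ would tend to $\delta_0$ under $Q$. For $Q$ close to $P$ this contradicts robustness. Replacing $u$ by $-u$ if necessary, we therefore have $\theta>0$. The upper and lower limits of $a_n/\sqrt n$ are then positive and finite, and their ratio is at most $(1+\ve)/(1-\ve)$. Let $\ve\to0$.
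\end{proof}

\subsection{Proofs for Section \ref{sec:svm}}

\begin{proof}[Proof of Theorem \ref{thm:svm}]
The feature map $\Phi(x):=k(\cdot,x)$ is bounded and continuous. If $Q\to P$ along a sequence, Skorokhod's theorem provides variables with laws $Q$ that converge almost surely to a variable with law $P$. We use this coupling repeatedly.

\step{Part (i).}
We have $|L^\star(z,t)|\le C|t|$, and $S(Q)\to S(P)$ in $H$, hence uniformly on $\cX$. The coupling and dominated convergence show that $R$ is continuous. Apply Theorem \ref{thm:basic}(ii) to $S$ and $R$.

\step{Part (ii).}
Put $\eta_Q(z):=L'(z,S(Q)(x))\Phi(x)$. The first order condition is $2\lambda S(Q)+\int\eta_Q\,dQ=0$. Subtracting it from the condition for $Q_n$ gives
\[
A_n\sqrt n\,(S(Q_n)-S(Q))=-\sqrt n\int\eta_Q\,d(Q_n-Q),
\]
where, with $f_s:=(1-s)S(Q)+sS(Q_n)$,
\[
A_n:=2\lambda I+\int\!\!\int_0^1L''(z,f_s(x))\,ds\;\Phi(x)\otimes\Phi(x)\,dQ_n(z)\ \ge\ 2\lambda I .
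\]
Consider an admissible sequence. The operator $A_n$ is a function of $(Q,Q_n)$ which is norm continuous at $(P,P)$, by the coupling and dominated convergence. So it converges in probability to an invertible nonrandom operator.

Under the coupling, the bounded variables $\eta_Q(Z_1)$ converge in $L^2$ to the corresponding variable for $P$. With independent copies of the coupling, $\sqrt n\int\eta_Q\,d(Q_n-Q)-\sqrt n\int\eta_P\,d(P_n-P)\to0$ in $L^2$. By the central limit theorem in $H$, the law of $\sqrt n(S(Q_n)-S(Q))$ converges near $P$ to a centred Gaussian measure. Apply Theorem \ref{thm:basic}(i) to this root.

\step{Part (iii).}
Sufficiency follows from (ii). Suppose that $(K_n)$ is tightly robust everywhere, and fix $x_0$ with $k(x_0,x_0)>0$. By Corollary \ref{cor:op}(i), the bootstrap distribution for $\sqrt nS(Q_n)(x_0)$ has a limit $\mathcal N(0,\sigma^2(Q))$ under each $Q$. The function $\sigma$ is continuous, because this convergence holds near each distribution.

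For $Q$ concentrated on $\{x_0\}\times\R$, the value $\theta(Q):=S(Q)(x_0)$ minimizes
\[
\int(\phi(y-\theta)-\phi(y))\,dQ+\alpha\theta^2/2,\qquad\alpha:=2\lambda/k(x_0,x_0).
\]
Let $w(r)$ be the midpoint of the subdifferential $\partial\phi(r)$. The function $w$ is bounded, nondecreasing and nonconstant. Let $\Gamma$ be the set of points at which it has a derivative $w'(r)\in[0,\infty]$.

Take distinct $r_i\in\Gamma$ and positive probability weights $p_i$. Put $\theta:=\sum p_iw(r_i)/\alpha$, and let $Q$ give mass $p_i$ to $(x_0,r_i+\theta)$. Then $\theta(Q)=\theta$. If the weights change by $\xi$, the minimizer changes by some $t=O(|\xi|)$, by strong convexity. The first order condition gives
\[
\alpha t=\sum_i\xi_iw(r_i)+\sum_i(p_i+\xi_i)(s_i-w(r_i))\qquad\text{for some }s_i\in\partial\phi(r_i-t).
\]
For $t\ne0$, the quotient $(w(r_i)-s_i)/t$ tends to $w'(r_i)$ as $t\to0$. Hence
\[
t=\frac{\sum_i\xi_iw(r_i)}{\alpha+\sum_ip_iw'(r_i)}+o(|\xi|),
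\]
with the convention $1/\infty=0$. The delta method gives
\begin{equation}\label{eq:svmvar}
\sigma(Q)=\frac{\bigl(\sum_ip_i(w(r_i)-\alpha\theta)^2\bigr)^{1/2}}{\alpha+\sum_ip_iw'(r_i)} .
\end{equation}

Suppose that $w$ is not Lipschitz. Then $\sup_\Gamma w'=\infty$. This is clear if $w$ is absolutely continuous or has a jump. Otherwise it follows because $w'=\infty$ almost everywhere with respect to the singular continuous part of $dw$ \cite[Ch.~IV, \S9]{Saks}. Fix $r_1,r_2\in\Gamma$ with finite derivatives and $w(r_1)\ne w(r_2)$. For small $\ve>0$ choose $r_3\in\Gamma$ with $w'(r_3)\ge\ve^{-2}$, and use the weights $(1-\ve)/2$, $(1-\ve)/2$, $\ve$. As $\ve\to0$, the resulting measures converge weakly to the measure built from $r_1,r_2$ with equal weights. By \eqref{eq:svmvar}, $\sigma$ tends to zero but is positive at the limit. This contradicts continuity, so $w$ is Lipschitz.

Finally, given $r_0\in\R$, choose $r_2\in\Gamma$ with $w(r_2)\ne w(r_0)$. The measure $Q_r$ built from $r,r_2$ with equal weights depends continuously on $r\in\R$. For $r\in\Gamma$ near $r_0$, \eqref{eq:svmvar} reads
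\[
\sigma(Q_r)=\frac{|w(r)-w(r_2)|}{2\alpha+w'(r)+w'(r_2)} .
\]
The right side is bounded away from zero and the left side is continuous. So $w'$ agrees almost everywhere near $r_0$ with a continuous function. As $w$ is Lipschitz, $\phi'=w$ is continuously differentiable with bounded derivative.
\end{proof}

\end{document}
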